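\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{N_{\mathrm{cont}}}
\newcommand{\Nr}{N_{\mathrm{ReLU}}}
\newcommand{\Qs}{Q_{\mathrm{sel}}}

\title{Partially Exchangeable Networks on Continuous Alphabets\\
and the Latent Dimension of Markovian Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pooled features a partially exchangeable network (PEN) needs on continuous data. For scalar sequences of length $M$ and Markov order one, the least latent dimension that represents, or uniformly approximates, all continuous block-switch invariant functions lies between $2M-4\sqrt M-12$ and $2M-2$. This is asymptotically twice the dimension needed for exchangeable data, and twice the dimension of the data themselves. For every fixed positive order and observations in $[0,1]^k$, the least latent dimension to which all ReLU PENs can be compressed exactly is $2kM-O(\sqrt M)$. We also extend the representation theorem of Wiqvist, Mattei, Picchini and Frellsen from countable alphabets to all standard Borel alphabets, and to all finite-dimensional compact metric alphabets with a continuous inner function. The obstruction behind our lower bounds already occurs for the posterior mean of a binary parameter.
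\end{abstract}

\section{Introduction}

We prove a quantitative version of the representation theorem for partially exchangeable networks. A PEN of order $d$ and \emph{latent dimension} $N$ is a function of the form
\begin{equation}\label{eq:pen}
F(y)=\rho\Big(y_{1:d},\ \sum_{i=1}^{M-d}\phi(y_{i:(i+d)})\Big),\qquad y\in\Y^M,\quad \phi:\Y^{d+1}\to\R^N .
\end{equation}
\citet{wiqvist} introduced PENs to learn summary statistics of Markovian data for approximate Bayesian computation (ABC). Their Theorem~1 says that, for countable $\Y$, every $d$-block-switch invariant function has this form with $N=1$, and they conjectured an analogue for uncountable $\Y$. Their applications involve real-valued data and continuous networks $\phi$ and $\rho$. In that setting the main question is how large $N$ has to be. For exchangeable scalar data ($d=0$) the answer is $M$, the number of degrees of freedom \citep{wagstaff19,wagstaff22}. We show that this count is too small for every fixed $d\ge1$ when $M$ is large, and that for $d=1$ it is too small by a factor of two.

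The \textbf{main contributions} of this paper are:
\begin{itemize}
\item Determining the latent dimension of continuous first-order PENs on $[0,1]$ as $2M-O(\sqrt M)$. Below our bound there is a scalar target that no such PEN approximates better than a constant does. For order $d\ge1$ on $[0,1]^k$ our lower bound is $(k+1/d)M-O(\sqrt M)$;
\item Determining the latent dimension needed to express all ReLU PENs as $2kM-O(\sqrt M)$, for all fixed $d,k\ge1$;
\item Proving the conjectured uncountable representation, with a continuous $\phi$ and $N=k(2M-d)+1$ on every compact metric alphabet of covering dimension at most $k$. Over this class of alphabets, $N$ is optimal up to an additive $kd+1$.
\end{itemize}

\section{Sum pooling and its latent dimension}

Most earlier work concerns $d=0$, where \eqref{eq:pen} is the DeepSets architecture of \citet{zaheer}. For scalar data, \citet{wagstaff19} show that $N=M$ is necessary and sufficient for continuous representation, and \citet{wagstaff22} obtain the same threshold for uniform approximation. For data in $\R^k$, \citet{dym} and \citet{amir} show that $2kM+1$ generic features suffice. \citet{syed} prove that $k(M-1)$ features are necessary, even for a scalar target on which $\phi$ may depend.

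Less is known for $d\ge1$. \citet{bloem} point out that their probabilistic theory can be adapted to Markov chains, but that theory does not concern the dimension of a continuous encoder. The arguments for sets can be applied to sliding windows, and they give a lower bound of about $kM$ and an upper bound of about $2kM$. We know of no earlier result that narrows this gap for PENs. A lower bound that only uses a sphere inside the data space $[0,1]^{kM}$ cannot exceed $kM$.

Our new ingredient is a family of sequences that is \emph{discontinuous} in the data space but continuous modulo block switches (Lemma~\ref{lem:family}). It contains almost $M/d$ independent branchings, and each of them costs an extra latent dimension. The other tools are known. Our upper bounds combine the generic projections of \citet{dym} with the Baire category method of \citet{hurewicz}; on cubes they are a routine adaptation of the former. The topological step is a classical Flores-type argument \citep[see][]{matousek,skopenkov}. We use one input symbol to select among several test functions, following \citet{syed}, and the comparison with a constant predictor comes from \citet{wagstaff22}. Linearizing a sum encoder at a point of differentiability is used by \citet{amir} to rule out bi-Lipschitz encodings of multisets.

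\section{Representing block-switch invariant functions}

Throughout, $M>d$ and $n=M-d$. A sequence $y\in\Y^M$ has \emph{windows} $w_i=y_{i:(i+d)}$ for $1\le i\le n$, and \emph{states} $z_i=y_{i:(i+d-1)}$ for $1\le i\le n+1$. We write $W(y)$ for the multiset of its windows, and
\[
\Sigma_\phi(y)=\sum_{i=1}^n\phi(w_i),\qquad S_\phi(y)=\big(y_{1:d},\Sigma_\phi(y)\big).
\]
Thus a PEN is a function $\rho\circ S_\phi$. \emph{Piecewise linear} means continuous with finitely many affine pieces. These are exactly the functions computed by ReLU networks \citep{arora}, so we call a PEN with piecewise linear $\phi$ and $\rho$ a \emph{ReLU PEN}.

\subsection{Block switches and multisets of windows}

The window $w_i$ starts at the state $z_i$ and ends at $z_{i+1}$. Conversely, a list of windows in which each one starts where the previous one ends spells a unique sequence.

\begin{definition}[\textbf{Block switch}]\label{def:switch}
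Let $1\le i\le j\le i'\le j'\le n+1$ satisfy $z_i=z_{i'}$ and $z_j=z_{j'}$. The corresponding \textbf{$d$-block switch} exchanges the two, possibly empty, runs $(w_i,\dots,w_{j-1})$ and $(w_{i'},\dots,w_{j'-1})$ in the list of windows. We write $y\sim y'$ if finitely many switches turn $y$ into $y'$. A function $F$ from $\Y^M$ to a metric space $A$ is \textbf{invariant} if $y\sim y'$ implies $F(y)=F(y')$.
\end{definition}

\citet{wiqvist} describe a switch as an exchange of two \emph{disjoint} blocks of symbols that agree in their first $d$ and last $d$ symbols. (Their displayed definition compares $d+1$ symbols; we follow the verbal one.) Every such exchange is a switch in our sense, and for $d\le1$ the two notions generate the same relation \citep[Proposition~27]{diaconis}. For $d\ge2$ a representation theorem requires that the blocks may overlap, as they may in Definition~\ref{def:switch}. For example, with $d=2$ no disjoint exchange alters the word $123012401$, yet no PEN distinguishes it from $124012301$. Our lower bounds for PENs hold under either convention, because their targets are themselves PENs.

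The next lemma is known \citep{diaconis,ukkonen,pevzner}. We include its short proof.

\begin{lemma}\label{lem:classes}
We have $y\sim y'$ if and only if $y_{1:d}=y'_{1:d}$ and $W(y)=W(y')$.
\end{lemma}
\begin{proof}
A switch preserves the first state and permutes the windows. Conversely, suppose that $y\neq y'$ have the same first state and the same multiset of windows. Let $i$ be the first index with $w_i\ne w'_i$. Then $w'_i=w_l$ for some $l>i$, and $z_l=z'_i=z_i$.

We claim that $Z_1=\{z_i,\dots,z_l\}$ meets $Z_2=\{z_{l+1},\dots,z_{n+1}\}$. Otherwise every window among $w_i,\dots,w_n$ that starts in $Z_2$ also ends in $Z_2$. Since $w'_i$ ends in $Z_2$, all of $w'_{i+1},\dots,w'_n$ then start in $Z_2$. So $w_i$, which starts in $Z_1$ and differs from $w'_i$, does not occur among $w'_i,\dots,w'_n$, a contradiction.

Hence $z_j=z_{j'}$ for some $i\le j\le l<j'$. The switch $(i,j,l,j')$ keeps $w_1,\dots,w_{i-1}$ and moves $w_l=w'_i$ to position $i$. Repeating this turns $y$ into $y'$.
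\end{proof}

\subsection{From countable to finite-dimensional alphabets}

\begin{theorem}\label{th:upper}
Let $k\ge0$ and $N_0=k(2M-d)+1$.
\begin{enumerate}
\item[(i)] Let $\Y$ be a compact metric space of covering dimension at most $k$. There is a continuous $\phi:\Y^{d+1}\to\R^{N_0}$ such that $S_\phi(y)=S_\phi(y')$ if and only if $y\sim y'$. Every invariant $F:\Y^M\to A$ therefore equals $\rho\circ S_\phi$ for some $\rho$. If $F$ is continuous, then $\rho$ is continuous on the image of $S_\phi$, and it can be taken continuous everywhere when $A$ is a Euclidean space.
\item[(ii)] On $\Y=[0,1]^k$, every ReLU PEN equals a ReLU PEN of latent dimension $N_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A projection step.} Let $\Pi$ be a compact polyhedron of dimension at most $k$, and let $\psi:\Pi^{d+1}\to\R^K$ be polynomial or piecewise linear. The set
\[
Z=\{\Sigma_\psi(y)-\Sigma_\psi(y'):\ y,y'\in\Pi^M,\ y_{1:d}=y'_{1:d}\}\setminus\{0\}
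\]
is semialgebraic of dimension at most $k(2M-d)=N_0-1$; see \citet{bcr} for the dimension theory of such sets. For each $\zeta\in Z$, the $N_0\times K$ matrices $P$ with $P\zeta=0$ form a subspace of codimension $N_0$. The pairs $(P,\zeta)$ with $P\zeta=0$ thus form a semialgebraic set of dimension at most $N_0K-1$, and so does its projection to the matrices. Hence, for a dense set of matrices $P$,
\begin{equation}\label{eq:generic}
P\zeta\ne0\quad\text{for all }\zeta\in Z .
\end{equation}

\emph{Part (ii).} Given a ReLU PEN $\rho'\circ S_\psi$, take $\Pi=\Y$ and $P$ as in \eqref{eq:generic}. The linear map $(z,\zeta)\mapsto(z,P\zeta)$ is injective on the compact polyhedron $S_\psi(\Y^M)$, so its inverse on the image is piecewise linear. This inverse has a piecewise linear extension $\iota$ to the whole space: triangulate a large surrounding cube compatibly with its pieces, and assign the value zero to the new vertices and outside the cube. Take $\phi=P\psi$ and $\rho=\rho'\circ\iota$.

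\emph{Part (i).} A compact metric space of finite covering dimension embeds in a Euclidean space \citep{hurewicz}, so assume $\Y\subset\R^D$. The pairs in $(\R^D)^M\times(\R^D)^M$ with equal multisets of windows form a finite union $H$ of linear subspaces. The pairs in $\Y^M\times\Y^M$ that have the same first state and lie outside $H$ therefore form a countable union of compact sets $C$. Fix one such $C$. The maps $\phi$ with $\Sigma_\phi(y)\ne\Sigma_\phi(y')$ for all $(y,y')\in C$ form an open subset $\mathcal O_C$ of the Banach space of continuous maps $\Y^{d+1}\to\R^{N_0}$. We show that $\mathcal O_C$ is dense. By the Stone--Weierstrass theorem, it suffices to approximate a polynomial map $\phi_0$.

Take a finite cover of $\Y$ by nonempty open sets of diameter less than $\varepsilon$, no point lying in more than $k+1$ of them. Choose a point $b_\alpha$ in each set and a subordinate partition of unity $(\lambda_\alpha)$. The map $g=\sum_\alpha\lambda_\alpha b_\alpha$ moves points by less than $\varepsilon$ and takes values in a compact polyhedron $\Pi$ of dimension at most $k$. Apply $g$ to sequences symbol by symbol. As $C$ has positive distance from $H$, for small $\varepsilon$ we have $W(g(y))\ne W(g(y'))$ for all $(y,y')\in C$.

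Let $\psi$ list all monomials on $(\R^D)^{d+1}$ of degree at most $\max(2n,\deg\phi_0)$, and write $\phi_0=P_0\psi$. Polynomials of degree at most $2n$ interpolate arbitrary values at $2n$ distinct points, so $\Sigma_\psi$ distinguishes different multisets of $n$ windows. If $P$ satisfies \eqref{eq:generic}, then $\phi=P\psi\circ g$ belongs to $\mathcal O_C$. It is arbitrarily close to $\phi_0$ when $\varepsilon$ is small and $P$ is close to $P_0$. This proves density.

By Baire's theorem, some $\phi$ lies in every $\mathcal O_C$. By Lemma~\ref{lem:classes}, the fibres of $S_\phi$ are the classes of $\sim$. Thus $F=\rho\circ S_\phi$ defines $\rho$ on the image of $S_\phi$. A continuous surjection between compact metric spaces is a quotient map, so $\rho$ is continuous there when $F$ is. Tietze's extension theorem gives the last assertion.
\end{proof}

The case $k=0$ settles the conjecture of \citet{wiqvist} in its literal form, with a single pooled feature.

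\begin{corollary}
If $|\Y|\le|\R|$, every invariant $F:\Y^M\to A$ is a PEN of latent dimension one. If $\Y$ is a standard Borel space and $F$ is Borel, then $\phi$ and $\rho$ can be taken Borel.
\end{corollary}
\begin{proof}
For the first claim, inject $\Y$ into the Cantor set and restrict the map $\phi$ of Theorem~\ref{th:upper}(i). For the second we use two standard facts \citep{kechris}. A standard Borel space is Borel isomorphic to a finite set, a convergent sequence with its limit, or the Cantor set; so we may assume that $\Y$ is compact and zero-dimensional. A continuous surjection between compact metric spaces has a Borel section. Let $\rho$ be $F$ composed with such a section of $S_\phi$, extended by a constant.
\end{proof}

For $\Y=\R^k$, identify $\Y$ with the open cube and append the feature $\|w\|_2^2$, computed in the original coordinates. Then $S_\phi$ is proper, hence a quotient map onto a closed set, and part (i) holds with $N_0+1$ features.

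For $\Y=[0,1]$ and $d=1$ there is a familiar explicit choice,
\begin{equation}\label{eq:power}
\phi(b,b')=\big((b+\mathrm{i}b')^j\big)_{1\le j\le M-1}\in\mathbb C^{M-1}=\R^{2M-2}.
\end{equation}
By Newton's identities, $\Sigma_\phi(y)$ determines $W(y)$. So in this case part (i) holds with $2M-2$ features.

\section{Lower bounds on the latent dimension}

Unless stated otherwise, we now take $\Y=[0,1]^k$ and $d,k\ge1$. We put
\begin{equation}\label{eq:params}
p=kd,\qquad m=\Big\lfloor\frac{M-1}{d}\Big\rfloor,\qquad q=\lceil\sqrt m\,\rceil,\qquad L=m-2q-3,
\end{equation}
and assume $L\ge1$. Our family of sequences is indexed by the set
\[
U_{p,L}=\big\{(x,s)\in([-1,1]^p)^L\times([-1,1]^p)^L:\ \text{for each $j$, } x_j=0\text{ or }s_j=0\big\}.
\]
It is a product of $L$ factors, each made of two $p$-dimensional cubes that meet at their centres. It has dimension $pL$, but the following classical construction shows that it does not embed in $\R^N$ for $N<(p+1)L$.

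\begin{lemma}\label{lem:sphere}
For all $p,L\ge1$ there is a continuous map $G$ from the unit sphere of $\R^{(p+1)L}$ to $U_{p,L}$ such that $G(\xi)\ne G(-\xi)$ for all $\xi$. If $\Phi:U_{p,L}\to\R^N$ is continuous and $N<(p+1)L$, then $\Phi(G(\xi))=\Phi(G(-\xi))$ for some $\xi$.
\end{lemma}
\begin{proof}
Fix a unit vector $\mathbf e\in\R^p$ and write $h^+=\max(h,0)$. For $(b,h)\in\R^p\times\R$ put
\[
g(b,h)=\Big(\big(1-h^+/\|b\|_2\big)^+\,b,\ \ (h-\|b\|_2)^+\,\mathbf e\Big),
\]
where the first component is $0$ if $b=0$. This map is continuous, at least one of its components vanishes at every point, and it sends the unit ball into $[-1,1]^{2p}$.

Let $(b,h)\ne0$. To see that $g(b,h)\ne g(-b,-h)$, we may assume $h\ge0$, so that $g(-b,-h)=(-b,0)$. If $b\ne0$, the first component of $g(b,h)$ is a nonnegative multiple of $b$ and differs from $-b$. If $b=0$, the second component is $h\mathbf e\ne0$.

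Define $G$ by applying $g$ to each of the $L$ groups of $p+1$ coordinates. The last assertion is the Borsuk--Ulam theorem \citep{matousek}: a continuous map from the unit sphere of $\R^D$ to $\R^N$, with $N<D$, agrees at some antipodal pair.
\end{proof}

\subsection{A family of sequences with independent switches}

Fix pairwise disjoint closed cubes $Q_0,\dots,Q_{q+1},\Qs\subset\Y$ of a common side length $2\delta>0$, and let $U=\frac{\delta}{2L}U_{p,L}$. A \emph{block} is now an element of $\Y^d\subset\R^p$. It has \emph{colour} $v$ if it lies in $Q_v^d$. Let $\mathcal A$ be the open set of tuples of blocks $a=(a_0,\dots,a_{q+1})$ in which each $a_v$ is at sup-distance less than $\delta/2$ from the centre of $Q_v^d$.

\begin{lemma}\label{lem:family}
Let $R=d(m-1)$. There are sequences $Y(t,a,u)\in\Y^M$, for $t\in\Qs$, $a\in\mathcal A$ and $u\in U$, and pairwise disjoint closed boxes $B_1,\dots,B_R\subset\Y^{d+1}$, all disjoint from $\Qs\times\Y^d$, with the following properties.
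\begin{enumerate}
\item[(i)] The first $n-R\ge1$ windows of $Y(t,a,u)$ begin with the symbol $t$ and do not depend on $u$.
\item[(ii)] The other $R$ windows are, in some order, the points $\omega_\alpha(a)+\Lambda_\alpha u\in B_\alpha$, $1\le\alpha\le R$. Here $\omega_\alpha$ is the projection onto the symbols at $d+1$ distinct positions of $a$, and $\Lambda_\alpha$ is a linear map independent of $t$ and $a$.
\item[(iii)] The linear map $\Lambda=(\Lambda_1,\dots,\Lambda_R)$ is injective on all of $\R^{2pL}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow a route through the colours that never repeats a transition, and keep one unfinished strand of blocks waiting at each of the colours $1,\dots,q$. At each visit we may trade the current strand for the waiting one. The colours will identify every window, whichever trades are made.

\emph{The route.} The complete loopless directed graph on $\{1,\dots,q\}$ has an Euler tour, of length $q(q-1)\ge L$. Let $c_1,\dots,c_L$ be its first $L$ vertices, and set $c_0=c_{L+1}=q+1$. The ordered pairs $(c_{j-1},c_j)$, $1\le j\le L+1$, are distinct, and $c_{j-1}\ne c_j$. For $u=(x,s)\in\R^{2pL}$, $1\le j\le L$ and $1\le v\le q$, define the linear functions
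\begin{equation}\label{eq:offsets}
r_j=\sum_{1\le i<j:\ c_i=c_j}s_i,\qquad o_j=r_j+x_j,\qquad h_j=r_j+x_j+s_j,\qquad e_v=\sum_{1\le i\le L:\ c_i=v}s_i ,
\end{equation}
and set $o_0=h_{L+1}=0$. For $u\in U$ they all have sup-norm at most $\delta/2$. Adding one of them to $a_v$ thus gives a block of colour $v$.

\emph{The strands.} Let $u\in U$. We build $q+1$ lists of blocks, called strands. Initially the strand $(a_{q+1})$ is \emph{active}, and the strand $(a_v)$ is \emph{parked at} $v$ for $1\le v\le q$. Before step $j=1,\dots,L$ the following will hold:
\[
\text{the active strand ends with } a_{c_{j-1}}+o_{j-1},\qquad
\text{the strand parked at $v$ ends with } a_v+\!\!\sum_{i<j:\ c_i=v}\!\!s_i .
\]
In step $j$, append $a_{c_j}+h_j$ to the active strand.
\begin{itemize}
\item If $s_j=0$, leave this strand active. Since $h_j=o_j$, the statement holds for $j+1$.
\item If $s_j\ne0$, park this strand at $c_j$ and activate the strand that was parked there. Now $x_j=0$. So the new active strand ends with $a_{c_j}+r_j=a_{c_j}+o_j$, and the newly parked one ends with $a_{c_j}+r_j+s_j$. Again the statement holds for $j+1$.
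\end{itemize}
After step $L$, append $a_{q+1}$ to the active strand, and then append $a_0$ to every strand. Concatenate the strands in the order $a_{q+1},a_1,\dots,a_q$ of their first blocks. The resulting word has $(q+1)+L+1+(q+1)=m$ blocks and begins with $a_{q+1}$. In some order, its $m-1$ pairs of consecutive blocks are
\begin{equation}\label{eq:pairs}
\begin{gathered}
(a_{c_{j-1}}+o_{j-1},\ a_{c_j}+h_j)\quad(1\le j\le L+1),\\
(a_v+e_v,\ a_0)\ \text{ and }\ (a_0,\ a_v)\quad(1\le v\le q),\qquad (a_{q+1},\ a_0).
\end{gathered}
\end{equation}
Their ordered pairs of colours are distinct, do not depend on $a$ or $u$, and never consist of two equal colours. Let $Y(t,a,u)$ consist of $M-dm=n-R\ge1$ copies of $t$ followed by this word.

\emph{The windows.} A window that begins in the prefix involves only $t$ and $a_{q+1}$, which proves (i). The remaining windows are $(b_i,\dots,b_d,b'_1,\dots,b'_i)$, one for each pair $(b,b')$ in \eqref{eq:pairs} and each $1\le i\le d$. If the pair has colours $(v,v')$, this window lies in the box $Q_v^{d+1-i}\times Q_{v'}^{i}$. As $v\ne v'$, a point of the box determines $(v,v',i)$, so these $R$ boxes are disjoint. The formulas \eqref{eq:offsets} and \eqref{eq:pairs} now give (ii).

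Finally, the window with $i=1$ contains all of $b$, and the window with $i=d$ contains all of $b'$. Hence $\Lambda u=0$ forces $o_j=h_j=0$ for $1\le j\le L$. Then all $s_j=h_j-o_j$ vanish, so all $r_j$ vanish, and so do all $x_j=o_j-r_j$. This proves (iii).
\end{proof}

The order of the windows can jump as $u$ varies, but pooling does not see this. For every $\phi$, Lemma~\ref{lem:family} gives
\begin{equation}\label{eq:split}
S_\phi(Y(t,a,u))-S_\phi(Y(t,a,u'))=\big(0,\ \Phi_a(u)-\Phi_a(u')\big),\qquad
\Phi_a(u)=\sum_{\alpha=1}^R\phi\big(\omega_\alpha(a)+\Lambda_\alpha u\big).
\end{equation}
The map $\Phi_a$ does not depend on $t$, and it is continuous when $\phi$ is.

A wide enough ReLU encoder reads off all these windows. Let $K=k(d+1)R$. Define $\psi:\Y^{d+1}\to[0,1]^K$ by letting its $\alpha$th group of $k(d+1)$ coordinates be $\big(w-\gamma\operatorname{dist}_\infty(w,B_\alpha)\big)^+$, computed coordinatewise. For a large constant $\gamma$, this group equals $w$ on $B_\alpha$, and vanishes on the other boxes and on $\Qs\times\Y^d$. Writing $\omega=(\omega_1,\dots,\omega_R)$, we obtain
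\begin{equation}\label{eq:readout}
\Sigma_\psi(Y(t,a,u))=\omega(a)+\Lambda u\in[0,1]^K .
\end{equation}

\subsection{From independent switches to a hard scalar target}

\begin{theorem}\label{th:lower}
Let $\Y=[0,1]^k$ and $d,k\ge1$, and suppose that $L\ge1$ in \eqref{eq:params}. There is a ReLU PEN $F^*:\Y^M\to[0,1]$ of order $d$ such that the following hold for every $\phi:\Y^{d+1}\to\R^N$.
\begin{enumerate}
\item[(a)] If $\phi$ is continuous and $N<(kd+1)L$, then for every real-valued function $\rho$,
\[
\sup_{y\in\Y^M}\big|F^*(y)-\rho(S_\phi(y))\big|\ge\tfrac12 .
\]
\item[(b)] If $F^*=\rho\circ S_\phi$ with $\phi$ and $\rho$ locally Lipschitz, then $N\ge2kdL$. The same holds if $\phi$ is piecewise linear and $\rho$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale the map $G$ of Lemma~\ref{lem:sphere} so that it takes values in $U$. By compactness and the injectivity of $\Lambda$,
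\[
\kappa=\min_\xi\|\Lambda G(\xi)-\Lambda G(-\xi)\|_\infty>0 .
\]
Fix an integer $J\ge2/\kappa$. For $1\le l\le K$, $0\le i<J$ and $\zeta\in\R^K$, let $f_{l,i}(\zeta)=\min\{1,(J\zeta_l-i)^+\}$. Choose distinct points $t_{l,i}\in\Qs$, and piecewise linear functions $\chi_{l,i}:\Y\to[0,1]$ equal to $1$ at $t_{l,i}$ and to $0$ at the other chosen points. Set
\[
F^*(y)=\max_{l,i}\ \min\big\{\chi_{l,i}(y_1),\ f_{l,i}(\Sigma_\psi(y))\big\}.
\]
Since $d\ge1$, this is a piecewise linear function of $S_\psi(y)$, hence a ReLU PEN. By \eqref{eq:readout},
\begin{equation}\label{eq:target}
F^*(Y(t_{l,i},a,u))=f_{l,i}\big(\omega(a)+\Lambda u\big).
\end{equation}

\emph{Part (a).} Fix any $a\in\mathcal A$. Lemma~\ref{lem:sphere} gives $u=G(\xi)$ and $u'=G(-\xi)$ with $\Phi_a(u)=\Phi_a(u')$. Let $\zeta=\omega(a)+\Lambda u$ and $\zeta'=\omega(a)+\Lambda u'$. After exchanging $u$ and $u'$ if necessary, some $l$ satisfies $\zeta'_l-\zeta_l\ge\kappa\ge2/J$. For $i=\lceil J\zeta_l\rceil$ we have $0\le J\zeta_l\le i$ and $i+1\le J\zeta'_l\le J$. Thus $f_{l,i}(\zeta)=0$ and $f_{l,i}(\zeta')=1$. By \eqref{eq:target}, $F^*$ takes the values $0$ and $1$ at $Y(t_{l,i},a,u)$ and $Y(t_{l,i},a,u')$. By \eqref{eq:split}, $S_\phi$ takes the same value at these two sequences. So $\rho\circ S_\phi$ errs by at least $1/2$ at one of them.

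\emph{Part (b).} By Rademacher's theorem, $\phi$ is differentiable almost everywhere. Each $\omega_\alpha$ is a coordinate projection onto $\R^{k(d+1)}$, so its preimages of null sets are null. We can therefore choose $a\in\mathcal A$ such that $\phi$ is differentiable at all the points $\omega_\alpha(a)$. These are interior points of $\Y^{d+1}$. The formula in \eqref{eq:split} thus defines $\Phi_a$ on a full neighbourhood of $0$ in $\R^{2pL}$, and $\Phi_a$ is differentiable at $0$.

Suppose that $N<2pL$. Then the derivative has a kernel vector $(x,s)\ne0$. For small $\tau>0$, both $u_\tau=(\tau x,0)$ and $u'_\tau=(0,-\tau s)$ belong to $U$. Since $u_\tau-u'_\tau=\tau(x,s)$,
\begin{equation}\label{eq:small}
\Phi_a(u_\tau)-\Phi_a(u'_\tau)=o(\tau).
\end{equation}
By Lemma~\ref{lem:family}(iii), some coordinate $\lambda=(\Lambda(x,s))_l$ is nonzero. On $[0,1]^K$ we have $\sum_{i}f_{l,i}(\zeta)=J\zeta_l$, so \eqref{eq:target} gives
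\[
\sum_{i=0}^{J-1}\Big(F^*(Y(t_{l,i},a,u_\tau))-F^*(Y(t_{l,i},a,u'_\tau))\Big)=J\lambda\tau .
\]
But $\rho$ is Lipschitz on the compact image of $S_\phi$, so the left side is $o(\tau)$ by \eqref{eq:split} and \eqref{eq:small}. This is a contradiction.

If $\phi$ is piecewise linear, it is affine near almost every point, and we choose $a$ so that it is affine near every $\omega_\alpha(a)$. The difference in \eqref{eq:small} is then exactly zero for small $\tau$, and the contradiction holds for every $\rho$.
\end{proof}

We now combine the two theorems. Let $\Nc$ be the least $N$ such that every continuous invariant $F:\Y^M\to\R$ is a PEN of latent dimension $N$ with continuous $\phi$ and $\rho$. Let $\Nr$ be the least $N$ such that every real-valued ReLU PEN equals a ReLU PEN of latent dimension $N$. In both definitions, $\phi$ may depend on the target.

\begin{corollary}\label{cor:main}
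Let $\Y=[0,1]^k$, $d,k\ge1$ and $M>d$, and put $M'=M-2\sqrt{dM}-6d$. Then
\[
\Big(k+\frac1d\Big)M'\le\Nc\le k(2M-d)+1,\qquad 2kM'\le\Nr\le k(2M-d)+1 .
\]
For $d=k=1$,
\[
2M-4\sqrt M-12\ \le\ \Nc\ \le\ 2M-2 .
\]
The bounds on $\Nc$ also hold when representation is replaced by uniform approximation.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{th:upper} and \eqref{eq:power}. The lower bounds are trivial if $M'\le0$. Since $dm\ge M-d$ and $q<\sqrt{M/d}+1$, we always have $dL>M'$. So if $M'>0$, then $L\ge1$ and Theorem~\ref{th:lower} applies.
\end{proof}

For example, $M=100$ and $d=k=1$ give $L=76$ and $152\le\Nc\le198$, whereas DeepSets need exactly $100$ features. The lower bounds carry over to $\Y=\R^k$: clip each symbol to the cube before applying $F^*$.

\paragraph{Other alphabets}
Theorem~\ref{th:upper}(i) is nearly optimal for its class of alphabets at every order. Let $\Y$ be a disjoint union of $n$ copies of the $k$-dimensional polyhedron $U_{1,k}$. Fix $y_{1:d}$ and let $y_{d+i}$ range over the $i$th copy. These sequences are pairwise inequivalent and form a copy of $U_{1,kn}$. By Lemma~\ref{lem:sphere}, a continuous $\phi$ for which $S_\phi$ separates them has $N\ge2kn=N_0-(kd+1)$.

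\subsection{Consequences for learning summary statistics in ABC}

Following \citet{fearnhead}, \citet{wiqvist} train PENs to approximate a posterior mean. The obstruction persists for targets of this kind.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:lower}, there is a Bayesian model made of finitely many order-$d$ Markov chains with positive continuous transition densities, and with a parameter $\theta\in\{0,1\}$, such that $y\mapsto E(\theta\mid y)$ is continuous, invariant, and satisfies (a) and (b) in place of $F^*$. In (a), the constant $1/2$ is replaced by a positive constant that depends only on the model.
\end{corollary}
\begin{proof}
Choose distinct points $t_1,\dots,t_K\in\Qs$ and a continuous partition of unity $\chi_1,\dots,\chi_K$ on $\Y$ with $\chi_l(t_l)=1$. Let $\beta$ be a continuous probability density on $\Y$ that vanishes on $Q_0,\dots,Q_{q+1},\Qs$. For $z\in\Y^d$ and $b\in\Y$, put
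\[
\pi_l(z,b)=\tfrac13\exp\psi_l(z,b)+\beta(b)\Big(1-\tfrac13\int_\Y\exp\psi_l(z,b')\,db'\Big).
\]
Since $0\le\psi_l\le1$, this is a positive continuous transition density.

Draw $\theta$ uniformly from $\{0,1\}$, and independently draw a nuisance parameter $l$ with probability $\int\chi_l$. Draw $y_1$ with density proportional to $\chi_l$, and draw $y_2,\dots,y_d$ independently and uniformly. Continue with the uniform transition density if $\theta=0$, and with $\pi_l$ if $\theta=1$. The posterior odds of $\theta=1$ are $\sum_l\chi_l(y_1)\prod_{i=1}^n\pi_l(w_i)$. So $E(\theta\mid y)$ is a continuous PEN with inner function $(\log\pi_l)_l$. With $\sigma$ the logistic function, \eqref{eq:readout} gives
\[
E\big(\theta\mid Y(t_l,a,u)\big)=\sigma\big((\omega(a)+\Lambda u)_l-n\log3\big).
\]
Let $c>0$ be the minimum of $\sigma'$ on $[-n\log3,\,1-n\log3]$. The posterior means at $Y(t_l,a,u)$ and $Y(t_l,a,u')$ differ by at least $c\,|(\Lambda u-\Lambda u')_l|$. For the pair and the index $l$ found in the proof of (a), this is at least $c\kappa$, which forces an error of at least $c\kappa/2$. For those in the proof of (b), it is at least $c|\lambda|\tau$, which gives the same contradiction as there.
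\end{proof}

If a summary is to keep exactly the information that block switches preserve, then replacing sum pooling by another architecture does not remove the obstruction.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:lower}, let $S:\Y^M\to\R^N$ be any continuous map whose fibres are the classes of $\sim$. Then $N\ge(kd+1)L$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper}(i), $S$ is a PEN with continuous inner and outer functions. For fixed $t$ and $a$, the map $u\mapsto S(Y(t,a,u))$ is therefore continuous on $U$, by \eqref{eq:split}. It is injective, because \eqref{eq:readout} and Lemma~\ref{lem:family}(iii) show that distinct values of $u$ give inequivalent sequences. Now apply Lemma~\ref{lem:sphere}.
\end{proof}

\section{Discussion}

The PEN representation extends to continuous data, but block-switch invariance raises the dimension that a complete continuous summary needs. For first-order scalar chains, such a summary has nearly twice as many coordinates as the raw sequence. The reason is that switches glue distant parts of the data space together, and almost $M$ of these gluings can occur independently near a single sequence.

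Two gaps remain. For merely continuous networks on $[0,1]^k$ with $(d,k)\ne(1,1)$, we only locate the leading coefficient of $\Nc$ between $k+1/d$ and $2k$. Our proof of the value $2k$ for these cases needs exact representation and the regularity assumed in Theorem~\ref{th:lower}(b). We also do not know whether the term of order $\sqrt M$ in Corollary~\ref{cor:main} is necessary. In our construction it is the cost of the colours that keep the windows distinguishable.

Our lower bounds concern the worst target and the uniform norm. They are consistent with the good performance of narrow PENs on particular models. The conditional likelihood of a Gaussian autoregression of fixed order, for instance, depends on a number of window sums that does not grow with $M$.

\end{document}
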